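\documentclass[letterpaper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\sV}{\mathsf V}
\newcommand{\sM}{\mathsf M}
\newcommand{\sO}{\mathsf O}
\newcommand{\sH}{\mathsf H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Data assimilation for bulk--surface reaction networks\\ with hidden species}
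\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finitely many species that diffuse in a smooth bounded domain $\Omega$ or on its connected boundary, and react only on the boundary. Bulk species obey either a flux condition or a dynamic condition with surface diffusion. Some of them are measured in an arbitrary nonempty open set $\omega\subset\Omega$; all other species are hidden. For linear reactions with bounded coefficients, we prove that the whole final state depends in a Lipschitz way on the measurement, provided that on one arbitrarily small space--time patch of the boundary the coefficients are smooth and no Taylor series with nonzero constant term is invisible. Two characterizations follow. A reaction graph is observable for all smooth coefficients if and only if the measured species form a zero forcing set in which hidden bulk species never force. A network with constant coefficients whose hidden species all lie on the boundary is observable if and only if a Kalman condition holds at every Laplace--Beltrami eigenvalue. For semilinear kinetics with a forcing graph we obtain Lipschitz stability under a priori bounds on the surface concentrations. With one measured species, an $L^\infty$ bound suffices.
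\end{abstract}

\medskip
\noindent {\bf MSC Classifications (2020):} 35R30, 35K57, 93B07, 93B05.

\section{Introduction}

Data assimilation asks for the present state of an evolution, given partial measurements of its past. Puel \cite{Puel} observed that for parabolic equations this problem can be well posed although the initial datum cannot be stably recovered, because stable recovery of the final state is dual to null controllability; see also \cite{GOP}. Ram\'irez-Ganga \cite{RG} carried this method over to the heat equation with a dynamic boundary condition, using the Carleman estimate of Maniar, Meyries and Schnaubelt \cite{MMS}. That model has a single species, and its surface unknown is the trace of the measured one.

The application to cell biology put forward in \cite{RG} calls for more. Signalling models involve several proteins which diffuse in the cytosol or on the membrane, and react on the membrane \cite{RR}. Few of them can be measured. Already the FitzHugh--Nagumo kinetics, proposed in \cite{RG} as an extension, contain a recovery variable that is not the trace of the measured field. One would like to know which networks can be reconstructed from inside the cell, and which species have to be measured. The difficulty is that the sensor $\omega$ does not meet the set where the species interact. Hence one cannot solve the equations for the hidden unknowns inside $\omega$.

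We address this question for species that react only on the smooth connected boundary $\Gamma$ of a bounded domain, when every evolution equation on $\Gamma$ contains surface diffusion. The dimension, the diffusivities, the time horizon and the open set $\omega$ are arbitrary. Our results are:
\begin{enumerate}
\item An \emph{observability inequality} (Theorem~\ref{thm:main}) for linear networks with bounded coefficients that are smooth and \emph{formally observable} on some space--time patch of the boundary. This is a condition on Taylor series, and it requires no cascade structure. For a chain with one measured species, smoothness is not needed.

\item A \emph{classification of reaction graphs} (Theorem~\ref{thm:graph}). For any set of measured bulk species, a colouring rule decides whether observability holds for all smooth coefficients with a given graph.

\item A \emph{necessary and sufficient Kalman condition} (Theorem~\ref{thm:kalman}) for constant coefficients, when all hidden species live on $\Gamma$.

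\item A \emph{reconstruction scheme} with an error bound for these linear networks (Proposition~\ref{prop:rec}), and \emph{Lipschitz stability for semilinear networks} that satisfy the colouring rule, under a priori bounds on the surface concentrations (Theorem~\ref{thm:semi}).
\end{enumerate}

Observing a parabolic system through some of its components is well studied when the coupling is active inside $\omega$. We refer to \cite{GBT} for cascades, to \cite{ABDG} for the Kalman condition, and to \cite{CL,DL} for the use of Gromov's algebraic solvability \cite{Gromov}, of which our formal condition is a dual form. For disjoint coupling and observation regions, the multi-dimensional results of \cite{AL,Alabau} assume the geometric control condition. Moreover, a positive minimal time can appear even on an interval \cite{ABGT}. Systems coupled through the boundary conditions are treated in \cite{BBH} in one dimension, with boundary controls. For dynamic boundary conditions, the cascade studied in \cite{SCM} uses a bulk coupling that meets $\omega$. Null controllability with a Robin coupling between bulk and surface is listed as open in \cite[Open problem~4.4]{CM}; the basic model of that kind is the simplest case of our theorem (Remark~\ref{rem:control}). In finite dimensions, controllability for all matrices with a given graph was studied in \cite{MY} and related to zero forcing in \cite{MZC}. Our rule has one further restriction, because a hidden bulk species can absorb a signal without leaving a trace on $\Gamma$.

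On the analytical side, we use the weights and the reflection argument of Fursikov and Imanuvilov \cite{FI}; see also \cite{FGGP,MMS}. Weights with a dominant normal slope, and the fact that low-frequency traces can then be estimated without a boundary condition, are familiar from \cite{LR,LRR,Buffe}. The final telescoping argument is due to Miller \cite{Miller}. Our key estimate is Proposition~\ref{prop:low}. For an \emph{arbitrary} weight on $\Gamma$, the sensor determines the low frequencies of the boundary reaction term, with a relative error smaller than any negative power of the Carleman parameter. We can therefore afford any finite loss of derivatives in solving the surface equations for the hidden species.

\section{Problem formulation and main results}\label{sec:problem}

\subsection{The continuous problem and functional setting}

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded domain with smooth connected boundary $\Gamma$, and let $T_0>0$. The species $1,\dots,m$ are divided into a set $\sV$ of \emph{volume species} and a set $\sM$ of \emph{membrane species}. For $0<t<T_0$ they satisfy
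\begin{equation}\label{eq:state}
\begin{cases}
\partial_tu_j-d_j\Delta u_j=f_j & \text{in }\Omega,\quad j\in\sV,\\
\beta_j\partial_tp_j-\delta_j\Delta_\Gamma p_j+d_j\partial_nu_j=g_j,\qquad u_j|_\Gamma=p_j & \text{on }\Gamma,\quad j\in\sV,\\
\partial_tp_j-\delta_j\Delta_\Gamma p_j=g_j & \text{on }\Gamma,\quad j\in\sM,
\end{cases}
\end{equation}
where $n$ is the outward normal and the reaction terms are
\begin{equation}\label{eq:reaction}
g_j=\sum_{k=1}^m a_{jk}\,p_k+f_{\Gamma,j},\qquad a=(a_{jk})\in L^\infty((0,T_0)\times\Gamma;\R^{m\times m}).
\end{equation}
For $j\in\sV$ we assume $d_j>0$, and either $\beta_j,\delta_j>0$ (\emph{dynamic law}) or $\beta_j=\delta_j=0$ (\emph{flux law}). For $j\in\sM$ we assume $\delta_j>0$ and put $\beta_j=1$. The linear model of \cite{RG} is the case $m=1$ with the dynamic law.

The state $U$ consists of the $u_j\in L^2(\Omega)$ and of those $p_j\in L^2(\Gamma)$ for which $\beta_j>0$. It belongs to the product space $\cH$ with norm
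\[
\|U\|_\cH^2=\sum_{j\in\sV}\|u_j\|_{L^2(\Omega)}^2+\sum_{\beta_j>0}\beta_j\|p_j\|_{L^2(\Gamma)}^2 .
\]
For $U_0\in\cH$ and square integrable sources $F=(f_j,f_{\Gamma,j})$, Lions' theorem and the trace inequality give a unique variational solution $U\in C([0,T_0];\cH)$. It satisfies $u_j\in L^2(0,T_0;H^1(\Omega))$, and $p_j\in L^2(0,T_0;H^1(\Gamma))$ when $\delta_j>0$. If $F=0$, then
\begin{equation}\label{eq:energy}
\|U(t)\|_\cH\leq C\|U(s)\|_\cH,\qquad 0\leq s\leq t\leq T_0 .
\end{equation}

\paragraph{The data assimilation problem.} Fix a nonempty open set $\omega\subset\Omega$ and a nonempty set $\sO\subset\sV$ of \emph{observed} species. The others form the set $\sH$ of \emph{hidden} species, which we suppose nonempty. We know the coefficients, the sources and the measurement
\[
h=(u_j|_{(0,T_0)\times\omega})_{j\in\sO},
\]
but not $U_0$, and we seek $U(T_0)$. We call the network \emph{observable} if there is $C_{\rm obs}$ such that all solutions with $F=0$ satisfy
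\begin{equation}\label{eq:obs}
\|U(T_0)\|_\cH\leq C_{\rm obs}\|h\|_{L^2((0,T_0)\times\omega)} .
\end{equation}

\subsection{Formal observability and the observability inequality}

If $F=0$ and the observed species vanish identically, then $q=(p_k)_{k\in\sH}$ solves $\cL q=0$, where
\begin{equation}\label{eq:L}
(\cL q)_j:=
\begin{cases}
\partial_tp_j-\delta_j\Delta_\Gamma p_j-\sum_{k\in\sH}a_{jk}p_k, & j\in\sM,\\[2pt]
-\sum_{k\in\sH}a_{jk}p_k, & j\in\sO.
\end{cases}
\end{equation}
This is a differential system on $(0,T_0)\times\Gamma$ alone. A hidden volume species contributes an unknown but no equation.

\begin{definition}
Let $a$ be smooth near $X\in(0,T_0)\times\Gamma$. The network is \emph{formally observable at $X$} if $q(X)=0$ for every smooth $q$ such that $\cL q$ vanishes to infinite order at $X$.
\end{definition}

\begin{lemma}[Left inverse]\label{lem:left}
Suppose that $a$ is smooth and the network is formally observable at every point of a nonempty open set. Then on some nonempty open subset there is a matrix differential operator $\cM$ with smooth coefficients such that
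\begin{equation}\label{eq:left}
\cM\cL=\mathrm{Id}.
\end{equation}
\end{lemma}

\begin{proof}
In local coordinates write $(\partial^\alpha\cL q(X))_{|\alpha|\leq n}=J_n(X)(\partial^\alpha q(X))_{|\alpha|\leq n+2}$, and let $\Pi_n$ extract $q(X)$ from the latter vector. The ranks of $J_n$ and of $\binom{J_n}{\Pi_n}$ are locally constant on an open dense set. By Baire's theorem, some point $X$ lies in these sets for all $n$.

Consider the space of finite linear combinations of the functionals $q\mapsto\partial^\alpha p_k(X)$. Its algebraic dual is the space of Taylor series at $X$, and each series comes from a smooth $q$ by Borel's lemma. Formal observability therefore says that each $p_k(X)$ is a finite combination of the $\partial^\alpha(\cL q)_j(X)$. So, for some $n$, the two ranks agree at $X$, and hence near $X$. There the Moore--Penrose inverse $J_n^+$ is smooth and $\Pi_n=\Pi_nJ_n^+J_n$, which is \eqref{eq:left}.
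\end{proof}

\begin{theorem}[Observability]\label{thm:main}
Suppose that one of the following holds on a nonempty open set $\cP\subset(0,T_0)\times\Gamma$.
\begin{itemize}
\item[\textup{(F)}] The matrix $a$ is smooth on $\cP$, and the network is formally observable at every point of $\cP$.
\item[\textup{(C)}] We have $\sO=\{1\}$ and $2,\dots,m-1\in\sM$. On $\cP$, $a_{jk}=0$ for $k>j+1$. There is $a_*>0$ such that, for each $j<m$, either $a_{j,j+1}\geq a_*$ a.e.\ on $\cP$ or $a_{j,j+1}\leq-a_*$ a.e.\ on $\cP$.
\end{itemize}
Then the network is observable from every nonempty open set $\omega\subset\Omega$.

Moreover, let $J$ be a compact interval with $J\times\{x_0\}\subset\cP$ for some $x_0\in\Gamma$. In case \textup{(F)}, assume that \eqref{eq:left} holds on all of $\cP$. Then there is $C$ such that, for $F=0$ and all $t_1<t_2$ in $J$,
\begin{equation}\label{eq:cost}
\|U(t_2)\|_\cH\leq e^{C/(t_2-t_1)}\|h\|_{L^2((t_1,t_2)\times\omega)} .
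\end{equation}
\end{theorem}

Outside $\cP$ the matrix $a$ is only bounded and has no structure. The proof occupies Sections~\ref{sec:single} and~\ref{sec:proof}. When all hidden species lie on the membrane, the formal condition is sharp in the following sense.

\begin{proposition}
Let $\sH=\sM$, let $a$ be smooth on $[0,T_0]\times\Gamma$, and suppose that formal observability fails at $X$. Then there is a smooth matrix $\tilde a$, with the same Taylor series as $a$ at $X$, whose network is not observable even from $\omega=\Omega$.
\end{proposition}

\begin{proof}
Take $q$ with $q(X)\neq0$ and $\cL q$ flat at $X$. Gluing it to the constant $q(X)$ outside a small neighbourhood of $X$, we may assume that it is smooth and nowhere zero on $[0,T_0]\times\Gamma$. Put $\tilde a_{jk}=a_{jk}+(\cL q)_j\,p_k/|q|^2$ for $k\in\sH$, and keep the other columns. Then $q$, together with zero volume species, solves the new system.
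\end{proof}

\subsection{The observable reaction graphs}

A \emph{reaction graph} assigns to each species $j$ a set $I(j)\subset\{1,\dots,m\}\setminus\{j\}$. A smooth matrix $a$ \emph{has graph $I$ on $\cP$} if, for $k\neq j$, the entry $a_{jk}$ vanishes nowhere on $\cP$ when $k\in I(j)$, and vanishes identically on $\cP$ otherwise. The diagonal is unrestricted.

\begin{definition}[Colouring rule]
Colour the species of $\sO$, and repeat the following step as long as possible. If $j\in\sO\cup\sM$ is coloured and $I(j)$ contains exactly one uncoloured species $k$, colour $k$; we say that $j$ forces $k$. The graph is \emph{forcing} if all species can be coloured in this way.
\end{definition}

This is the zero forcing rule of \cite{MZC}, except that hidden volume species may not force.

\begin{theorem}[Classification]\label{thm:graph}
For any $\omega$, $T_0$ and diffusion constants as above, the following are equivalent.
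\begin{enumerate}
\item[\textup{(i)}] The graph $I$ is forcing.
\item[\textup{(ii)}] The network is observable for every bounded $a$ that is smooth and has graph $I$ on some nonempty open set $\cP$.
\item[\textup{(iii)}] For every smooth $a$ with graph $I$ on $[0,T_0]\times\Gamma$, a solution with $F=0$ whose observed species vanish in all of $(0,T_0)\times\Omega$ satisfies $U(T_0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)$\Rightarrow$(ii).} If $j$ forces $k$, row $j$ of \eqref{eq:L} can be solved for $p_k$ in terms of $(\cL q)_j$ and derivatives of the hidden species coloured earlier. Induction gives \eqref{eq:left} on all of $\cP$. This implies (F), so Theorem~\ref{thm:main} applies. The implication (ii)$\Rightarrow$(iii) is clear.

\emph{(iii)$\Rightarrow$(i).} Suppose that the colouring stops with a nonempty set $\mathsf W$ of uncoloured species, and put $n_j=\#(I(j)\cap\mathsf W)$. We build a solution in which the species of $\mathsf W$ are identically $1$ and all other species vanish on $\Gamma$.
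\begin{itemize}
\item For $j\in\mathsf W$, put $a_{jk}=1$ for $k\in I(j)\cap\mathsf W$, and $a_{jj}=-n_j$.
\item For coloured $j$ with $n_j\neq1$, let the species be zero. Choose nonzero constants $a_{jk}$, $k\in I(j)\cap\mathsf W$, with sum zero.
\item A coloured $j$ with $I(j)\cap\mathsf W=\{k\}$ must be a hidden volume species. Put $u_j=e^{-d_j\lambda_1t}\phi_1$, where $(\lambda_1,\phi_1)$ is the first Dirichlet eigenpair of $\Omega$, and $a_{jk}=d_j\partial_nu_j$. This entry vanishes nowhere by Hopf's lemma.
\end{itemize}
Set the remaining entries with $k\in I(j)$ equal to $1$, and all others equal to $0$. Then \eqref{eq:state} holds with $F=0$, the observed species vanish, and $U(T_0)\neq0$.
\end{proof}

\begin{remark}\label{rem:chain}
Each species forces at most once. So, with one observed species, the forcing graphs are exactly the chains of \textup{(C)}, up to relabelling. For a ring, $I(j)=\{j-1,j+1\}$ modulo $m\geq3$, one observed species is never forcing. Two adjacent ones are forcing if there is at most one hidden volume species.
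\end{remark}

\begin{remark}
Condition \textup{(F)} also covers networks whose graph is not forcing. Let $d=2$, let $s$ denote arc length, and let $\sO=\{1\}$. Suppose that two membrane species solve the same equation $\partial_tp=\partial_s^2p$, and that $g_1=p_2+b(s)p_3$ with $b'\neq0$ on an arc. At the level of Taylor series, $\cL q=0$ gives $2b'\partial_sp_3+b''p_3=0$. Thus $p_3=z(t)w(s)$ with $w=|b'|^{-1/2}$, and $z'=zw''/w$. Hence \textup{(F)} holds wherever $(w''/w)'\neq0$.
\end{remark}

\subsection{Constant coefficients}

For constant $a$ and $\sH=\sM$, define
\[
\mathsf A(\lambda)=(a_{jk})_{j,k\in\sM}-\lambda\operatorname{diag}(\delta_j)_{j\in\sM},\qquad
\mathsf C=(a_{jk})_{j\in\sO,\,k\in\sM}.
\]
Let $\mathsf K(\lambda)$ be the matrix with block rows $\mathsf C\mathsf A(\lambda)^n$, $0\leq n<\#\sM$.

\begin{theorem}[Kalman condition]\label{thm:kalman}
Let $a$ be constant and $\sH=\sM$. The network is observable if and only if $\operatorname{rank}\mathsf K(\lambda)=\#\sM$ for every eigenvalue $\lambda$ of $-\Delta_\Gamma$. In that case \eqref{eq:cost} holds with $J=[0,T_0]$.
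\end{theorem}

The proof is in Section~\ref{ssec:kalman}. The condition involves neither $\omega$, nor $T_0$, nor the bulk diffusivities. In particular, no minimal time arises.

\subsection{Tikhonov-penalized reconstruction}

For source-free solutions write $SU_0=U(T_0)$ and $OU_0=h$. Let $U_F$ be the solution with sources $F$ and zero initial datum, and let $h_F$ be its measurement. The penalized scheme of \cite{Puel,GOP,RG} now recovers the hidden species as well.

\begin{proposition}[Reconstruction]\label{prop:rec}
Assume \eqref{eq:obs}, and let $\|h^\varepsilon-h\|_{L^2}\leq\varepsilon$. For $\alpha>0$ put
\[
z_\alpha=(\alpha\,\mathrm{Id}+O^*O)^{-1}O^*(h^\varepsilon-h_F),\qquad U^{\rm rec}=U_F(T_0)+Sz_\alpha .
\]
Then $\|U^{\rm rec}-U(T_0)\|_\cH\leq C_{\rm obs}\bigl(\varepsilon+\tfrac12\alpha^{1/2}\|U_0\|_\cH\bigr)$.
\end{proposition}

\begin{proof}
The error is $\|S(z_\alpha-U_0)\|_\cH\leq C_{\rm obs}\|O(z_\alpha-U_0)\|_{L^2}$, and
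\[
O(z_\alpha-U_0)=O(\alpha+O^*O)^{-1}O^*(h^\varepsilon-h)-\alpha O(\alpha+O^*O)^{-1}U_0 .
\]
By the spectral theorem, the two operators have norms at most $1$ and $\frac12\alpha^{1/2}$.
\end{proof}

\begin{remark}\label{rem:control}
By the usual duality, \eqref{eq:obs} means that the network with matrix $a(T_0-t,x)^\top$ is null controllable by controls acting in $\omega$ on the species of $\sO$. For example, the Robin exchange model
\[
\partial_tu=\Delta u,\qquad \partial_nu=\kappa(p-u|_\Gamma),\qquad \partial_tp-\delta\Delta_\Gamma p+\partial_nu=0,\qquad \kappa,\delta>0,
\]
has a symmetric matrix satisfying \textup{(C)} with $m=2$. It is therefore null controllable in any time by one interior control.
\end{remark}

\section{Carleman estimates for a single species}\label{sec:single}

\subsection{Weights and the basic inequality}

In this section time runs over $\R$. We write $\|\cdot\|_Q$, $\|\cdot\|_\Sigma$ and $\|\cdot\|_\omega$ for the $L^2$ norms on $Q=\R\times\Omega$, $\Sigma=\R\times\Gamma$ and $\R\times\omega$, and similarly for other spatial sets. After division by $d_j$, a volume species solves
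\begin{equation}\label{eq:volume}
Pu:=c\,\partial_tu-\Delta u=f\ \text{ in }Q,\qquad
Bu:=\beta\partial_tp-\delta\Delta_\Gamma p+\partial_nu=g\ \text{ on }\Sigma,\qquad p=u|_\Sigma,
\end{equation}
with $c>0$, and $\beta,\delta$ both positive or both zero. A membrane species solves
\begin{equation}\label{eq:membrane}
\partial_tp-\delta\Delta_\Gamma p=g\quad\text{on }\Sigma .
\end{equation}

We prove the estimates for smooth functions that decay rapidly in $t$ with all their derivatives. Propositions~\ref{prop:carleman}, \ref{prop:low} and~\ref{prop:high} then extend to variational solutions with compact support in time and $f,g\in L^2$. To see this, approximate $f,g$ by smooth data with compact support in time, solve forward from zero, and multiply by a fixed time cutoff.

Let $\sigma\geq1$. A bounded smooth function $\theta(t)$ is \emph{admissible} for $\sigma$ if
\begin{equation}\label{eq:theta}
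|\theta^{(k)}|\leq\sigma^{k+1}\qquad\text{for all }k\geq1 .
\end{equation}
It is then admissible for every larger $\sigma$. All estimates below hold for $\sigma\geq\sigma_0$ and admissible $\theta$. The constants, including $\sigma_0$, are independent of $\sigma$, $\theta$ and the solution. We put $\tn v=\sigma\|v\|_Q+\|\nabla v\|_Q$ and recall the trace inequalities
\begin{equation}\label{eq:trace}
\|v\|_\Sigma^2\leq C\|v\|_Q\bigl(\|v\|_Q+\|\nabla v\|_Q\bigr),\qquad \sigma^{1/2}\|v\|_\Sigma\leq C\tn v .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $M$ be $\overline\Omega$ or $\Gamma$, and let $P=c\,\partial_t-\Delta_M$. Let $O_0\Subset O_1$ be open subsets of $M\setminus\partial M$, and let $\psi\in C^\infty(M)$ have no critical point outside $O_0$. For each large $\lambda_0$ there are $c_0,C>0$ with the following property. Given $\varphi\in C^\infty(M)$ and $K\geq K_0(\varphi)$, put
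\[
\mu=K\sigma,\qquad \ell=\theta+\sigma\varphi+\mu(e^{\lambda_0\psi}-1),\qquad v=e^\ell u .
\]
Then
\begin{equation}\label{eq:basic}
c_0\bigl(\mu^3\|v\|_M^2+\mu\|\nabla v\|_M^2\bigr)+\int_{\R\times\partial M}\mathcal B(v)
\leq C\bigl(\|e^\ell Pu\|_M^2+\mu^3\|v\|_{O_1}^2\bigr),
\end{equation}
where, with $\nu=-\partial_n\ell$, $V=|\nabla\ell|^2+c\theta'$ and $b=2\mu\lambda_0^2e^{\lambda_0\psi}|\nabla\psi|^2$,
\[
\mathcal B(v)=\nu\bigl((\partial_nv)^2+Vv^2-|\nabla_\Gamma v|^2\bigr)
-\partial_nv\,\bigl(c\,\partial_tv+2\nabla_\Gamma\ell\cdot\nabla_\Gamma v+bv\bigr).
\]
\end{lemma}

\begin{proof}
We have $e^\ell Pu=P_1v+P_2v+(\Delta\ell-b)v$, with
\[
P_1v=-\Delta v-Vv,\qquad P_2v=c\,\partial_tv+2\nabla\ell\cdot\nabla v+bv .
\]
Integration by parts gives
\begin{align*}
(P_1v,P_2v)={}&\int_{\R\times\partial M}\mathcal B(v)
+\int_{\R\times M}\Bigl[2\nabla^2\ell(\nabla v,\nabla v)+(b-\Delta\ell)|\nabla v|^2+v\nabla b\cdot\nabla v\Bigr]\\
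&+\int_{\R\times M}\Bigl[2\nabla^2\ell(\nabla\ell,\nabla\ell)-(b-\Delta\ell)V+\tfrac12c^2\theta''\Bigr]v^2 .
\end{align*}
Suppose first that $\theta=\varphi=0$. Then $b-\Delta\ell=\mu e^{\lambda_0\psi}(\lambda_0^2|\nabla\psi|^2-\lambda_0\Delta\psi)$. Apart from $v\nabla b\cdot\nabla v$, the interior integrand is at least
\[
\mu e^{\lambda_0\psi}\bigl(\lambda_0^2|\nabla\psi|^2-C\lambda_0\bigr)\bigl(|\nabla v|^2+|\nabla\ell|^2v^2\bigr).
\]
For $\lambda_0$ large this dominates a positive multiple of $\mu|\nabla v|^2+\mu^3v^2$ outside $O_0$. By \eqref{eq:theta}, the terms containing $\theta$ or $\varphi$ are bounded by $C_\varphi K^{-1}(\mu|\nabla v|^2+\mu^3v^2)$. So are $v\nabla b\cdot\nabla v$ and $(\Delta\ell-b)^2v^2$. For large $K$, the inequality $2(P_1v,P_2v)\leq\|P_1v+P_2v\|_M^2$ thus gives \eqref{eq:basic}, with the extra term $C\mu\|\nabla v\|^2_{O_0}$ on the right. This term is removed by multiplying the equation for $v$ by $\mu\eta^2v$, where $\eta\in C_c^\infty(O_1)$ equals $1$ on $O_0$.
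\end{proof}

Shrinking $\omega$, we assume $\omega\Subset\Omega$. By \cite[Lemma~1.1]{FI} there is a smooth $\psi$, positive in $\Omega$ and zero on $\Gamma$, whose critical points in $\overline\Omega$ all lie in some $\omega_0\Subset\omega$. Fix $\lambda_0$ such that Lemma~\ref{lem:basic} applies to both $\psi$ and $-\psi$, with $O_1=\omega$.

Let $y=\operatorname{dist}(x,\Gamma)$. We identify a collar $\{y\leq2y_0\}$, disjoint from $\overline\omega$, with $[0,2y_0]\times\Gamma$. Fix a cutoff $\zeta(y)$ equal to $1$ for $y\leq y_0$ and supported in $\{y<2y_0\}$. Each $\varphi\in C^\infty(\Gamma)$ is extended smoothly to $\overline\Omega$, independently of $y$ in the collar. Our weights are
\[
\rho=\theta+\sigma\varphi,\qquad \Psi_\pm=e^{\pm\lambda_0\psi}-1,\qquad \ell_\pm=\rho+K\sigma\Psi_\pm .
\]
Thus $\ell_-\leq\rho\leq\ell_+$, with equality on $\Sigma$. In the statements below, constants may depend on $\varphi$ and $K$.

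\begin{proposition}[Carleman estimates]\label{prop:carleman}
\textup{(i)} Let $\varphi\in C^\infty(\Gamma)$ be arbitrary and let $K$ be large. For solutions of \eqref{eq:volume}, the function $v=e^{\ell_+}u$ satisfies
\begin{equation}\label{eq:carl}
\tn v+\sigma^{1/2}\|e^\rho p\|_\Sigma\leq C\|e^\rho g\|_\Sigma+e^{C\sigma}\bigl(\|e^\theta f\|_Q+\|e^\theta u\|_\omega\bigr).
\end{equation}
\textup{(ii)} Given a nonempty open set $\gamma\subset\Gamma$ and finitely many values of $\delta$, there is $\varphi\in C^\infty(\Gamma)$ such that solutions of \eqref{eq:membrane} satisfy
\begin{equation}\label{eq:carlM}
\sigma^{3/2}\|e^\rho p\|_\Sigma\leq C\|e^\rho g\|_\Sigma+e^{C\sigma}\|e^\theta p\|_\gamma .
\end{equation}
\end{proposition}

\begin{proof}
For (i), by \eqref{eq:trace} it suffices to bound $\tn v$.

\emph{Dynamic law.} Here only $C_\varphi$ depends on $\varphi$, and no constant depends on $K$. On $\Sigma$, for large $K$, the quantities $\nu$ and $V^{1/2}$ are comparable to $\mu$, while $|\nabla_\Gamma\ell_+|+b\leq C\mu$. Put $E=\|\partial_tv\|_\Sigma+\|\Delta_\Gamma v\|_\Sigma$. Since $\|\nabla_\Gamma v\|_\Sigma^2\leq E\|v\|_\Sigma$, Young's inequality gives
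\[
\int_\Sigma\mathcal B(v)\geq c_1\bigl(\mu\|\partial_nv\|_\Sigma^2+\mu^3\|v\|_\Sigma^2\bigr)-C\mu^{-1}E^2 .
\]
The functions $\partial_tv$ and $\Delta_\Gamma v$ are orthogonal in $L^2(\Sigma)$. The boundary equation and the same interpolation inequality therefore yield
\[
E\leq C\bigl(\|e^\rho g\|_\Sigma+\|\partial_nv\|_\Sigma+\mu\|v\|_\Sigma\bigr)+C_\varphi\sigma^2\|v\|_\Sigma .
\]
As $\mu^{-1}\sigma^4=K^{-4}\mu^3$, we get $\int_\Sigma\mathcal B(v)\geq-C\mu^{-1}\|e^\rho g\|_\Sigma^2$ for large $K$. Now \eqref{eq:basic} implies \eqref{eq:carl}.

\emph{Flux law.} Suppose first that $g=0$, and put $v_\pm=e^{\ell_\pm}u$. On $\Sigma$, the quantities $v$, $V$, $b$ and $\nabla_\Gamma\ell$ are the same for both weights, whereas $\nu_-=-\nu_+$ and $\partial_nv_\pm=-\nu_\pm v$. Hence the two boundary terms cancel when we add the two inequalities \eqref{eq:basic}. Since $\ell_-\leq\ell_+$, we obtain
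\begin{equation}\label{eq:neumann}
\tn v\leq C\bigl(\sigma^{-1/2}\|e^{\ell_+}Pu\|_Q+\sigma\|v\|_\omega\bigr).
\end{equation}
For general $g$, solve $Pu_1+\Lambda\sigma^2u_1=0$, $\partial_nu_1=g$, by Fourier transform in time. Testing with $e^{2\ell_+}u_1$ shows that $v_1=e^{\ell_+}u_1$ satisfies
\[
\|\nabla v_1\|_Q^2+\int_Q(\Lambda\sigma^2-V)v_1^2=\int_\Sigma e^\rho g\,v_1 .
\]
For a large constant $\Lambda$, \eqref{eq:trace} gives $\tn{v_1}\leq C\sigma^{-1/2}\|e^\rho g\|_\Sigma$. Consequently $\|e^{\ell_+}Pu_1\|_Q\leq C\sigma^{1/2}\|e^\rho g\|_\Sigma$, and it remains to apply \eqref{eq:neumann} to $u-u_1$.

For (ii), since $\Gamma$ is connected, a diffeomorphism moves the critical points of a Morse function into a given open set $\gamma_0\Subset\gamma$. Call the resulting function $\psi_\Gamma$. Lemma~\ref{lem:basic} on $M=\Gamma$ gives \eqref{eq:carlM} with $\varphi=K(e^{\lambda_0\psi_\Gamma}-1)$, for suitable $\lambda_0$ and $K$.
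\end{proof}

\subsection{Tangential cutoffs}

Let $\cD^k$ be the class of finite sums of operators
\[
\sigma^k\,b(t,x;\sigma)\,(\sigma^{-2}\partial_t)^i(\sigma^{-1}X_1)\cdots(\sigma^{-1}X_l),
\qquad |\partial_t^n\nabla_\Gamma^{n'}b|\leq C_{n,n'}\sigma^n,
\]
where $i,l\geq0$ and $X_1,\dots,X_l$ are smooth vector fields on $\Gamma$. The coefficients may also depend on $y$, with uniform bounds. Suppose that $D$ is a differential operator on $\Sigma$ of order $k$, with $\partial_t$ counted twice, and that its coefficients are bounded with all derivatives. Then $e^\rho De^{-\rho}\in\cD^k$ by \eqref{eq:theta}.

A \emph{cutoff} is a self-adjoint contraction of $L^2(\Sigma)$ of the form
\[
R=\chi(-i\sigma^{-2}\partial_t)\,\chi(-\sigma^{-2}\Delta_\Gamma),\qquad \chi\in C_c^\infty(\R;[0,1])\text{ even and independent of }\sigma .
\]
It has \emph{width} $L$ if $\chi=1$ on $[-L,L]$. We write $R\prec\tilde R$ if $\tilde\chi=1$ near $\operatorname{supp}\chi$; then $R\tilde R=R$. For $D\in\cD^k$, $R\prec\tilde R$ and every $N$, the following bounds hold in operator norm on $L^2(\Sigma)$:
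\begin{equation}\label{eq:calculus}
\begin{gathered}
\|RD\|+\|DR\|\leq C\sigma^k,\qquad \|[R,D]\|\leq C\sigma^{k-1},\\
\|RD(1-\tilde R)\|+\|(1-\tilde R)DR\|\leq C_N\sigma^{-N}.
\end{gathered}
\end{equation}
Indeed, in the time variable $\sigma t$, the operator $\sigma^{-k}D$ is a semiclassical differential operator with parameter $\sigma^{-1}$, whose coefficients are bounded with all derivatives. By the functional calculus, $R$ is a semiclassical pseudodifferential operator of order $-\infty$. So \eqref{eq:calculus} consists of the standard boundedness, commutator and disjoint support estimates \cite[Chapters~4 and~14]{Zworski}. Each constant involves finitely many of the $C_{n,n'}$. In the collar, cutoffs act at fixed $y$, and we freely use the equivalent product measure.

\subsection{Low frequencies of an observed species}

\begin{proposition}\label{prop:low}
For every $\varphi\in C^\infty(\Gamma)$, every cutoff $R$ and every integer $N\geq1$, solutions of \eqref{eq:volume} satisfy
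\begin{equation}\label{eq:low}
\sigma^{1/2}\|e^\rho p\|_\Sigma+\sigma^N\bigl(\|Re^\rho p\|_\Sigma+\|Re^\rho g\|_\Sigma\bigr)
\leq C\|e^\rho g\|_\Sigma+e^{C\sigma}\bigl(\|e^\theta f\|_Q+\|e^\theta u\|_\omega\bigr).
\end{equation}
\end{proposition}

\begin{proof}
In the collar, $\Delta=\partial_y^2+b_0\partial_y+\Delta_y$, with $b_0$ smooth and $\Delta_y$ tangential. For $\kappa>0$ put
\[
W=e^{\rho+\kappa\sigma y}\bigl(\sigma\zeta u,\ \partial_y(\zeta u)\bigr),\qquad
\Phi=\bigl(0,\ -e^{\rho+\kappa\sigma y}P(\zeta u)\bigr).
\]
Then $W|_{y=0}=(\sigma e^\rho p,-e^\rho\partial_nu)$, and
\[
(\partial_y-\kappa\sigma)W=\mathcal AW+\Phi,\qquad
\mathcal A=\begin{pmatrix}0&\sigma\\ \sigma^{-1}e^\rho(c\,\partial_t-\Delta_y)e^{-\rho}&-b_0\end{pmatrix}.
\]
The entries of $\mathcal A$ belong to $\cD^1$ and do not depend on $\kappa$.

Choose cutoffs $R\prec R_1\prec\dots\prec R_{N+3}\prec R_*$. Let $C_*$ satisfy $\|\mathcal AR_*\|\leq C_*\sigma$, and set $\kappa=2C_*$. Take $K$ so large that \eqref{eq:carl} holds and $K\Psi_+\geq2\kappa y$ in the collar. With $v=e^{\ell_+}u$, we then have
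\begin{equation}\label{eq:WPhi}
\|W\|_Q\leq C\tn v,\qquad \|\Phi\|_Q\leq C\|e^{\ell_+}f\|_Q+Ce^{-\kappa y_0\sigma}\tn v .
\end{equation}
For $n\leq N+2$,
\[
(\partial_y-\kappa\sigma)R_nW=\mathcal AR_*R_nW+[R_n,\mathcal A]R_{n+1}W+R_n\mathcal A(1-R_{n+1})W+R_n\Phi .
\]
In the product measure, every $Y$ that vanishes near $y=2y_0$ satisfies
\[
\|(\partial_y-\kappa\sigma)Y\|_Q^2=\|\partial_yY\|_Q^2+\kappa^2\sigma^2\|Y\|_Q^2+\kappa\sigma\|Y\|_\Sigma^2 .
\]
Apply this to $Y=R_nW$. The term $\mathcal AR_*R_nW$ is absorbed by the choice of $\kappa$, and \eqref{eq:calculus} gives
\[
\sigma\|R_nW\|_Q+\sigma^{1/2}\|R_nW\|_\Sigma\leq C\bigl(\|R_{n+1}W\|_Q+\sigma^{-N-1}\|W\|_Q+\|\Phi\|_Q\bigr).
\]
Iterating from $n=N+2$ down to $n=1$ and using \eqref{eq:WPhi}, we find
\[
\sigma\|R_1e^\rho p\|_\Sigma+\|R_1e^\rho\partial_nu\|_\Sigma\leq C\bigl(\sigma^{-N-1}\tn v+\|e^{\ell_+}f\|_Q\bigr).
\]
Finally, $e^\rho g=De^\rho p+e^\rho\partial_nu$ with $D\in\cD^2$. Hence
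\[
\|Re^\rho g\|_\Sigma\leq C\sigma^2\|R_1e^\rho p\|_\Sigma+C\sigma^{-N}\|e^\rho p\|_\Sigma+\|R_1e^\rho\partial_nu\|_\Sigma .
\]
The last two inequalities and \eqref{eq:carl} prove \eqref{eq:low}.
\end{proof}

\subsection{High frequencies of a hidden species}

The next estimates use no measurement. For a volume species we use the weight $\ell_-$, which decreases towards the interior.

\begin{proposition}\label{prop:high}
Let $\varphi\in C^\infty(\Gamma)$ and let $K$ be large. There is $L_0$ such that the following hold for every cutoff $R$ of width $L\geq L_0$.

\textup{(i)} Solutions of \eqref{eq:membrane} satisfy
\begin{equation}\label{eq:highM}
\|(1-R)e^\rho p\|_\Sigma\leq \frac{C_1}{L\sigma^2}\|e^\rho g\|_\Sigma+\frac C\sigma\|e^\rho p\|_\Sigma ,
\end{equation}
where $C_1$ is independent of $R$ and $L$.

\textup{(ii)} Solutions of \eqref{eq:volume} satisfy
\begin{equation}\label{eq:highV}
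\sigma^{1/2}\|(1-R)e^\rho p\|_\Sigma+\sigma^{-1}\|e^{\ell_-}\zeta u\|_Q
\leq C\bigl(\|e^\rho p\|_\Sigma+\|e^\rho g\|_\Sigma+\|e^{\ell_-}P(\zeta u)\|_Q\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We begin with (ii). Let $r=1$ for the flux law and $r=2$ for the dynamic law. Put $\mathfrak n(Y)=\tn Y+\sigma^{r/2}\|Y\|_\Sigma$. Conjugating $P$ and $B$ by $e^{\ell_-}$ gives, in the collar,
\[
P_\ell=-\partial_y^2+D_1\partial_y+D_2,\qquad B_\ell=\partial_n+D_\Gamma,
\qquad D_k\in\cD^k,\quad D_\Gamma\in\cD^r .
\]
Write $Z=e^{\ell_-}\zeta u$, $\Phi=P_\ell Z$ and $G=B_\ell Z=e^\rho g$.

\emph{Step 1: coercivity.} Let $Y$ be supported in the collar, with no tangential spectrum in $\{|\tau|\leq L\sigma^2,\ \lambda\leq L\sigma^2\}$. Here $\tau$ is dual to $t$, and $\lambda$ runs over the spectrum of $-\Delta_\Gamma$. For each $\tau$, the Fourier transform of $Y$ in time satisfies
\[
i\tau\bigl(c\|\hat Y\|^2_{L^2(\Omega)}+\beta\|\hat Y\|^2_{L^2(\Gamma)}\bigr)+\|\nabla\hat Y\|^2_{L^2(\Omega)}+\delta\|\nabla_\Gamma\hat Y\|^2_{L^2(\Gamma)}
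=(\widehat{PY},\hat Y)_{L^2(\Omega)}+(\widehat{BY},\hat Y)_{L^2(\Gamma)} .
\]
Taking the modulus, integrating in $\tau$ and using the spectral assumption, we obtain
\[
L\sigma^2\bigl(\|Y\|_Q^2+\beta\|Y\|_\Sigma^2\bigr)+\|\nabla Y\|_Q^2+\delta\|\nabla_\Gamma Y\|_\Sigma^2
\leq C\bigl(\|PY\|_Q\|Y\|_Q+\|BY\|_\Sigma\|Y\|_\Sigma\bigr),
\]
with $C$ independent of $L$. Moreover,
\[
|(P-P_\ell)Y|\leq C(\sigma|\nabla Y|+\sigma^2|Y|),\qquad
|(B-B_\ell)Y|\leq C\sigma|Y|+C\beta(\sigma|\nabla_\Gamma Y|+\sigma^2|Y|).
\]
By \eqref{eq:trace}, these differences contribute at most $CL^{-1/2}$ times the left side. So there is $L_1$ such that, for $L\geq L_1$,
\begin{equation}\label{eq:coercive}
\mathfrak n(Y)\leq C\bigl(\sigma^{-1}\|P_\ell Y\|_Q+\sigma^{-r/2}\|B_\ell Y\|_\Sigma\bigr).
\end{equation}

\emph{Step 2: the high frequencies of $Z$.} Take $L_0\geq2L_1$ and a cutoff $R_0\prec R$ of width $L_1$. Applying \eqref{eq:coercive} to $(1-R_0)Z$, and \eqref{eq:calculus} to the commutators, gives
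\[
\mathfrak n((1-R_0)Z)\leq C\bigl(\sigma^{-1}\mathfrak n(Z)+\|\Phi\|_Q+\|G\|_\Sigma\bigr).
\]
Repeat the argument with $(1-R)Z$. Since $[D,R]R_0=(1-R)DR_0$ is $O(\sigma^{-N})$ for every $N$, the commutators now contribute at most $C\sigma^{-1}\mathfrak n((1-R_0)Z)+C\sigma^{-2}\mathfrak n(Z)$. Therefore
\begin{equation}\label{eq:HZ}
\mathfrak n((1-R)Z)\leq C\bigl(\sigma^{-2}\mathfrak n(Z)+\|\Phi\|_Q+\|G\|_\Sigma\bigr).
\end{equation}

\emph{Step 3: the low frequencies of $Z$.} Apply \eqref{eq:basic} with the weight $\ell_-$ to $v=RZ$, which vanishes on $\omega$. We have $\|P_\ell RZ\|_Q\leq C(\|\Phi\|_Q+\tn Z)$. On $\Sigma$ we have $\partial_nRZ=R(G-D_\Gamma Z)$, so \eqref{eq:calculus} gives
\[
\Bigl|\int_\Sigma\mathcal B(RZ)\Bigr|\leq C\sigma\bigl(\sigma^2\|Z\|_\Sigma+\|G\|_\Sigma\bigr)^2 .
\]
It follows that
\[
\tn{RZ}\leq C\bigl(\sigma^{-1/2}\tn Z+\sigma^2\|Z\|_\Sigma+\|G\|_\Sigma+\|\Phi\|_Q\bigr).
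\]
Adding \eqref{eq:HZ} and absorbing, we find $\mathfrak n(Z)\leq C(\sigma^2\|Z\|_\Sigma+\|G\|_\Sigma+\|\Phi\|_Q)$. This bounds the second term in \eqref{eq:highV}. Inserting it into \eqref{eq:HZ} bounds the first.

For (i), put $D=e^\rho(\partial_t-\delta\Delta_\Gamma)e^{-\rho}$ and $Y=(1-R)e^\rho p$. Step~1 without the volume terms gives $L\sigma^2\|Y\|_\Sigma\leq C_1\|DY\|_\Sigma$ for large $L$. Since $DY=(1-R)e^\rho g-[D,R]e^\rho p$, \eqref{eq:highM} follows from \eqref{eq:calculus}.
\end{proof}

\section{Observability of the network}\label{sec:proof}

\subsection{A weighted estimate for all species}

For a solution of \eqref{eq:state}--\eqref{eq:reaction} with compact support in time, define its total size and the size of its data by
\begin{align*}
\cT&=\sum_{j=1}^m\|e^\theta p_j\|_\Sigma+\sum_{j\in\sV}\bigl(\|e^\theta u_j\|_Q+\|e^\theta\nabla u_j\|_Q\bigr),\\
\cE&=\sum_{j\in\sO}\|e^\theta u_j\|_\omega+\sum_{j\in\sV}\|e^\theta f_j\|_Q+\sum_{j=1}^m\|e^\theta f_{\Gamma,j}\|_\Sigma .
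\end{align*}
For a given $\theta$, these quantities do not depend on $\sigma$.

\begin{proposition}\label{prop:weighted}
Assume \textup{(C)}, or assume that $a$ is smooth and \eqref{eq:left} holds on $\cP$. Let $J$ be a compact interval with $J\times\{x_0\}\subset\cP$. Then all solutions supported in $J$ in time satisfy
\begin{equation}\label{eq:weighted}
\cT\leq e^{C\sigma}\cE
\end{equation}
for $\sigma\geq\sigma_0$ and admissible $\theta$.
\end{proposition}

\begin{proof}
Choose an open neighbourhood $\gamma$ of $x_0$ in $\Gamma$ with $J\times\overline\gamma\subset\cP$. In Steps 1--4 we take $\varphi(x)=-|x-x_0|^2$ on $\Gamma$, and fix $K$ as in Proposition~\ref{prop:high}. Let $c_2>0$ be such that $\varphi\leq-c_2$ on $\Gamma\setminus\gamma$, and $\varphi+K\Psi_-\leq-c_2$ for $y_0\leq y\leq2y_0$. Put
\[
Z_j=e^\rho p_j,\qquad G_j=e^\rho g_j,\qquad \mathcal Z=\sum_{j=1}^m\|Z_j\|_\Sigma,\qquad
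\cR=e^{C\sigma}\cE+e^{-c_2\sigma}\cT .
\]
The constant $C$ in $\cR$ may increase from line to line.

\emph{Step 1: the individual species.} By \eqref{eq:reaction}, $\|G_j\|_\Sigma\leq C(\mathcal Z+\cE)$. For a volume species, $\|e^{\ell_-}P(\zeta u_j)\|_Q\leq C\cR$. Fix a sufficiently wide cutoff $R$ and a cutoff $\tilde R$ with $R\prec\tilde R$. Propositions~\ref{prop:low} and~\ref{prop:high} give, for any $N$,
\begin{align}
\sigma^{1/2}\|Z_j\|_\Sigma+\sigma^N\bigl(\|\tilde RZ_j\|_\Sigma+\|\tilde RG_j\|_\Sigma\bigr)&\leq C(\mathcal Z+\cR), && j\in\sO,\label{eq:s1}\\
\sigma^{1/2}\|(1-R)Z_j\|_\Sigma&\leq C(\mathcal Z+\cR), && j\in\sH,\label{eq:s2}\\
\sigma^{-1}\|e^{\ell_-}\zeta u_j\|_Q&\leq C(\mathcal Z+\cR), && j\in\sH\cap\sV.\label{eq:s3}
\end{align}
We next prove, in each of the two cases, that
\begin{equation}\label{eq:Z}
\mathcal Z\leq C\sigma^{2m}\cR .
\end{equation}

\emph{Step 2: the case of a left inverse.} The equations give
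\[
(\cL q)_j=\sum_{k\in\sO}a_{jk}p_k+f_{\Gamma,j}\quad(j\in\sM),\qquad
(\cL q)_j=\sum_{k\in\sO}a_{jk}p_k+f_{\Gamma,j}-g_j\quad(j\in\sO).
\]
Let $\eta\in C_c^\infty(\cP;[0,1])$ equal $1$ on $J\times\gamma$. By \eqref{eq:left}, in the sense of distributions,
\begin{equation}\label{eq:elim}
\eta q=\cM_1(p_k,g_k)_{k\in\sO}+\cM_2f_\Gamma ,
\end{equation}
where $\cM_1,\cM_2$ are differential operators with coefficients in $C_c^\infty(\cP)$. Their conjugates by $e^\rho$ have entries in some $\cD^n$. Apply $Re^\rho$ to \eqref{eq:elim}, and split $Z_k,G_k$ using $1=\tilde R+(1-\tilde R)$. By \eqref{eq:calculus} and \eqref{eq:s1} with $N=n+1$, each $j\in\sH$ satisfies
\begin{align*}
\|R\eta Z_j\|_\Sigma
&\leq C\sum_{k\in\sO}\Bigl[\sigma^n\bigl(\|\tilde RZ_k\|_\Sigma+\|\tilde RG_k\|_\Sigma\bigr)+\sigma^{-1}\bigl(\|Z_k\|_\Sigma+\|G_k\|_\Sigma\bigr)\Bigr]+C\sigma^n\cE\\
&\leq C\sigma^{-1}\mathcal Z+C\cR .
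\end{align*}
Also $\|(1-\eta)Z_j\|_\Sigma\leq e^{-c_2\sigma}\cT$. Together with \eqref{eq:s1} and \eqref{eq:s2}, this gives $\mathcal Z\leq C\sigma^{-1/2}\mathcal Z+C\cR$, which proves \eqref{eq:Z}.

\emph{Step 3: the case \textup{(C)}.} Let $\tilde a=a$ on $J\times\gamma$. Elsewhere let $\tilde a_{j,j+1}=\pm a_*$, with the sign given by (C), and let the other entries vanish. Then $G_j$ differs from $\sum_{k\leq\min(j+1,m)}\tilde a_{jk}Z_k$ by at most $C\cR$ in norm. Put $Y_j=\sum_{k\leq j}\|Z_k\|_\Sigma$. For $j\geq2$ and any cutoff $R$,
\[
a_*\|Z_j\|_\Sigma^2\leq|(\tilde a_{j-1,j}Z_j,Z_j)|
\leq\bigl(\|R\,\tilde a_{j-1,j}Z_j\|_\Sigma+C\|(1-R)Z_j\|_\Sigma\bigr)\|Z_j\|_\Sigma .
\]
Hence, with $C$ independent of $R$,
\begin{equation}\label{eq:pair}
Y_j\leq C\bigl(\|RG_{j-1}\|_\Sigma+Y_{j-1}+\|(1-R)Z_j\|_\Sigma+\cR\bigr).
\end{equation}
We claim, for $j=m,\dots,2$, that for each $\varepsilon>0$ there is a cutoff $R$ such that, for large $\sigma$,
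\begin{equation}\label{eq:claim}
\|(1-R)Z_j\|_\Sigma\leq\varepsilon Y_j+C\cR .
\end{equation}
For $j=m$ this follows from \eqref{eq:s2}. Suppose that it holds for some $j\geq3$. Since $j-1\in\sM$, \eqref{eq:calculus} gives $\|RG_{j-1}\|_\Sigma\leq C\sigma^2\|Z_{j-1}\|_\Sigma$. Using \eqref{eq:claim} with a small fixed $\varepsilon$ in \eqref{eq:pair}, we obtain
\begin{equation}\label{eq:step}
Y_j\leq C(\sigma^2Y_{j-1}+\cR).
\end{equation}
Thus $\|G_{j-1}\|_\Sigma\leq C(\sigma^2Y_{j-1}+\cR)$. Now \eqref{eq:highM}, with a new cutoff of large width, proves the claim for $j-1$.

For $j=2$, Proposition~\ref{prop:low} gives
\[
\|RG_1\|_\Sigma+Y_1\leq C\sigma^{-1/2}\|G_1\|_\Sigma+C\cR\leq C\sigma^{-1/2}Y_2+C\cR .
\]
With \eqref{eq:pair} and \eqref{eq:claim}, this yields $Y_2\leq C\cR$. Then \eqref{eq:step} gives \eqref{eq:Z}.

\emph{Step 4: a local estimate.} Choose a ball centred at $x_0$ in whose intersection with $\overline\Omega$ we have $\zeta=1$ and $\varphi+K\Psi_-\geq-c_2/2$. Let $\gamma_1\subset\Gamma$ and $\omega_1\Subset\Omega$ be nonempty open sets inside this ball. By \eqref{eq:Z} and \eqref{eq:s3}, for large $\sigma$,
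\begin{equation}\label{eq:local}
\cT_{\rm loc}:=\sum_{j\in\sM}\|e^\theta p_j\|_{\gamma_1}+\sum_{j\in\sH\cap\sV}\|e^\theta u_j\|_{\omega_1}
\leq e^{-c_2\sigma/4}\,\cT+e^{C\sigma}\cE .
\end{equation}

\emph{Step 5: the global estimate.} Now take the function $\varphi$ given by Proposition~\ref{prop:carleman}(ii) for $\gamma_1$. Apply \eqref{eq:carlM} to the membrane species. Apply \eqref{eq:carl}, with this same $\varphi$, to the volume species, using $\omega$ for the observed ones and $\omega_1$ for the hidden ones. In the sum, the reaction terms contribute $C\sum_j\|e^\rho p_j\|_\Sigma$, which the left side absorbs. Removing the spatial weights gives
\begin{equation}\label{eq:global}
\cT\leq e^{C_2\sigma}(\cE+\cT_{\rm loc}).
\end{equation}
Fix $A\geq1$ with $c_2A/4\geq C_2+1$. Since $\theta$ is also admissible for $A\sigma$, we may use \eqref{eq:local} with $A\sigma$ in place of $\sigma$. Then \eqref{eq:global} becomes $\cT\leq e^{-\sigma}\cT+e^{C\sigma}\cE$, and \eqref{eq:weighted} follows.
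\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:main}

We first prove \eqref{eq:cost}. Let $F=0$ and $[s,s+T]\subset J$. For $\Lambda\geq\max(\pi,\sigma_0T_0)$ put
\[
\sigma=\frac\Lambda T,\qquad \theta(t)=\frac{\Lambda^2}{\pi T}\sin\frac{\pi(t-s)}T .
\]
Then $|\theta^{(k)}|\leq\sigma^2(\pi/T)^{k-1}\leq\sigma^{k+1}$, so $\theta$ is admissible. Let $\xi\in C_c^\infty((s,s+T);[0,1])$ equal $1$ on $[s+T/6,s+5T/6]$, with $|\xi'|\leq C/T$. The function $\xi U$ solves the system with sources $f_j=\xi'u_j$ and $f_{\Gamma,j}=\beta_j\xi'p_j$.

The sine is at most $1/2$ on the support of $\xi'$, and at least $\sqrt3/2$ on the middle third of the interval. Write $\|h\|$ for the norm in $L^2((s,s+T)\times\omega)$. From \eqref{eq:weighted} and \eqref{eq:energy},
\[
T^{1/2}e^{\frac{\sqrt3\Lambda^2}{2\pi T}}\|U(s+T)\|_\cH
\leq Ce^{C\Lambda/T}\Bigl(T^{-1/2}e^{\frac{\Lambda^2}{2\pi T}}\|U(s)\|_\cH+e^{\frac{\Lambda^2}{\pi T}}\|h\|\Bigr).
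\]
We have $(\sqrt3-1)/\pi>1/5$ and $(2-\sqrt3)/\pi<1/10$. Fix $\Lambda$ large, independently of $s$ and of $T\leq T_0$, and put $C_3=\Lambda^2/10$. Squaring gives
\[
\|U(s+T)\|_\cH^2\leq e^{-2C_3/T}\|U(s)\|_\cH^2+e^{C_3/T}\|h\|^2,
\]
and in particular
\[
e^{-C_3/T}\|U(s+T)\|_\cH^2-e^{-2C_3/T}\|U(s)\|_\cH^2\leq\|h\|^2 .
\]
Following \cite{Miller}, apply this on the intervals $[s_{n+1},s_n]$, where $s_n=t_1+2^{-n}(t_2-t_1)$, $n\geq0$. Each is half as long as the preceding one, so the sum telescopes. This proves \eqref{eq:cost} with $C=C_3$.

In case (F), Lemma~\ref{lem:left} allows us to shrink $\cP$ so that \eqref{eq:left} holds on it. In both cases, \eqref{eq:obs} then follows from \eqref{eq:cost} on one interval and from \eqref{eq:energy}. \qed

\begin{remark}\label{rem:constants}
For fixed $\cP$, $J$ and $x_0$, the constants depend on $a$ only through $\|a\|_\infty$ and one further quantity. In case \textup{(C)} this is $a_*$. In the other case it is a bound on finitely many derivatives of the coefficients in \eqref{eq:elim}, for operators of a given order.
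\end{remark}

\subsection{Proof of Theorem~\ref{thm:kalman}}\label{ssec:kalman}

Suppose that $-\Delta_\Gamma\phi=\lambda\phi$ and $\mathsf K(\lambda)z=0$, with $\phi\neq0$ and $z\neq0$. By the Cayley--Hamilton theorem, $\mathsf Ce^{t\mathsf A(\lambda)}z=0$ for all $t$. Then $q=\phi\,e^{t\mathsf A(\lambda)}z$, with zero volume species, is a solution that violates \eqref{eq:obs}.

Conversely, assume the rank condition. The polynomial $\varpi(\lambda)=\det(\mathsf K(\lambda)^\top\mathsf K(\lambda))$ is positive on the spectrum of $-\Delta_\Gamma$. It is constant or tends to infinity, so it has a positive lower bound there.

Write $\mathsf A=\mathsf A(-\Delta_\Gamma)$. Both $w:=\partial_tq-\mathsf Aq$ and $\mathsf Cq$ are constant linear combinations of $(p_k,g_k)_{k\in\sO}$ and $f_\Gamma$. The recursion
\[
\mathsf C\mathsf A^{n+1}q=\partial_t\mathsf C\mathsf A^nq-\mathsf C\mathsf A^nw
\]
therefore expresses $\mathsf K(-\Delta_\Gamma)q$ through derivatives of these quantities. Multiplying by $\operatorname{adj}(\mathsf K^\top\mathsf K)\mathsf K^\top$, evaluated at $-\Delta_\Gamma$, we get
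\[
\varpi(-\Delta_\Gamma)q=\cM_1(p_k,g_k)_{k\in\sO}+\cM_2f_\Gamma ,
\]
where $\cM_1,\cM_2$ are matrix polynomials in $\partial_t$ and $\Delta_\Gamma$.

Repeat Steps 1 and 2 of Proposition~\ref{prop:weighted} with $\varphi=0$, using this identity in place of \eqref{eq:elim}. The operator $\varpi(-\Delta_\Gamma)$ commutes with $Re^\theta$ and has a bounded inverse. There is no cutoff $\eta$ and no hidden volume species, so the term $e^{-c_2\sigma}\cT$ does not occur. We obtain $\sum_j\|e^\theta p_j\|_\Sigma\leq e^{C\sigma}\cE$. With \eqref{eq:carl}, this gives \eqref{eq:weighted} for all solutions with compact support in time. The argument of Section~\ref{ssec:main} completes the proof. \qed

\section{Extension to the semilinear case}\label{sec:semilinear}

Replace \eqref{eq:reaction} by
\begin{equation}\label{eq:semi}
g_j=\mathcal N_j(x,p)+f_{\Gamma,j},\qquad p=(p_1,\dots,p_m),\qquad \mathcal N\in C^\infty(\Gamma\times\R^m;\R^m).
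\end{equation}
Let $\mathcal K\subset\R^m$ be compact and convex, and let $\gamma\subset\Gamma$ be nonempty and open. We assume that the Jacobian $(\partial_{p_k}\mathcal N_j)$ has a graph $I$ on $\gamma\times\mathcal K$. That is, each off-diagonal entry vanishes there either identically or nowhere.

\begin{theorem}[Semilinear stability]\label{thm:semi}
Suppose that $I$ is forcing. There is an integer $n$ such that for every $M>0$ there is $C$ with the following property. Let $U,\tilde U$ solve \eqref{eq:state} and \eqref{eq:semi} with the same sources, and assume:
\begin{itemize}
\item[\textup{(H1)}] $p$ and $\tilde p$ take their values in $\mathcal K$;
\item[\textup{(H2)}] if $\#\sO\geq2$, then $p$ and $\tilde p$ are smooth on $(0,T_0)\times\gamma$, with derivatives of order at most $n$ bounded by $M$.
\end{itemize}
Then
\[
\|U(T_0)-\tilde U(T_0)\|_\cH\leq C\|h-\tilde h\|_{L^2((0,T_0)\times\omega)} .
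\]
For every compact interval $J\subset(0,T_0)$, the difference $U-\tilde U$ also satisfies \eqref{eq:cost}, with a constant uniform over such pairs.
\end{theorem}

\begin{proof}
The difference solves the source-free linear system with
\[
a_{jk}(t,x)=\int_0^1\partial_{p_k}\mathcal N_j\bigl(x,\tilde p+s(p-\tilde p)\bigr)\,ds .
\]
By (H1), these coefficients are uniformly bounded. Take a connected nonempty open set $\gamma'\Subset\gamma$. For $k\in I(j)$, the function $\partial_{p_k}\mathcal N_j$ has one sign and is bounded away from zero on $\overline{\gamma'}\times\mathcal K$. The same then holds for $a_{jk}$ on $\cP=(0,T_0)\times\gamma'$, while the other off-diagonal entries vanish on $\cP$.

If $\#\sO=1$, then (C) holds after relabelling, by Remark~\ref{rem:chain}. Otherwise, the proof of Theorem~\ref{thm:graph} gives a left inverse on $\cP$ of order at most $2m$. Its coefficients are built from derivatives of $a$ and from the reciprocals of the $a_{jk}$, $k\in I(j)$. For $n$ large enough, (H2) bounds all the derivatives mentioned in Remark~\ref{rem:constants}. In both cases Theorem~\ref{thm:main} applies with uniform constants.
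\end{proof}

\begin{remark}[FitzHugh--Nagumo kinetics]
Take one observed volume species and one membrane species, with
\[
\mathcal N_1=p_1-p_1^3-p_2,\qquad \mathcal N_2=\varepsilon(p_1-bp_2).
\]
For every $\delta_2>0$, Theorem~\ref{thm:semi} gives Lipschitz recovery of both species under an $L^\infty$ bound on $(p_1,p_2)$, with no smallness assumption.

Diffusion of $p_2$ cannot be dropped, already for the linearization at zero. Let $\delta_2=0$, let the first species start from zero, and let $p_2(0)$ run through an orthonormal sequence in $L^2(\Gamma)$. The solutions tend weakly to zero. By the Aubin--Lions lemma, $u_1$ and $p_1$ tend to zero strongly in $L^2$ of space and time. Hence $h\to0$, whereas $\|p_2(T_0)\|_{L^2(\Gamma)}\to e^{-\varepsilon bT_0}$.
\end{remark}

\section{Conclusions and outlook}

When species react only on the boundary, an interior sensor can exploit any differential elimination of the hidden unknowns that is valid on a small boundary patch. This yields Lipschitz recovery of the final state with no geometric condition on the sensor (Theorem~\ref{thm:main}). It identifies the reaction graphs that are observable for all smooth coefficients (Theorem~\ref{thm:graph}). It also identifies the observable constant networks whose hidden species lie on the membrane (Theorem~\ref{thm:kalman}).

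Several questions are not settled here:
\begin{itemize}
\item \emph{Rough coefficients with several observed species.} With one observed species, bounded coefficients suffice. For general forcing graphs our proof uses smoothness on the patch, and we do not know whether it is needed.
\item \emph{Constant networks with hidden volume species.} Condition (F) is sufficient. The proof of Theorem~\ref{thm:graph} suggests that an exact criterion must involve the bulk spectrum.
\item \emph{Algorithms.} Proposition~\ref{prop:rec} concerns linear networks at the continuous level. We have analyzed neither a discretization nor an iterative scheme for the semilinear problem.
\end{itemize}

\end{document}
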